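\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}

\title{Topological obstructions to the ensemble controllability of Bloch equations, and their cost on bounded frequency intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Bloch equation for a continuum of half-spins with different Larmor frequencies, driven by integrable controls and Dirac pulses. On a bounded frequency interval, this system is known to be approximately controllable in the uniform norm. We show that this fails on the whole line, even for analytic quasi-periodic profiles. The profiles that can be steered uniformly close to the pole are exactly the asymptotically almost periodic ones for which two conserved quantities, a Chern class and a Hopf class, vanish.

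On the interval $(0,B)$, the obstruction becomes a cost. For a quasi-periodic profile with Diophantine frequencies and a fixed accuracy, the least number of pulses is either bounded or $(\log B)^{1+o(1)}$. In the second case, every control reaching this accuracy has total mass at least $(\log B)^{1/4-o(1)}$. It follows that, on a fixed interval, the mass of the control cannot be bounded in terms of the $l^1$-norm of the Fourier coefficients of the profile, although such a bound holds near the pole.
\end{abstract}

\section{Introduction}

\subsection{The system, earlier work}

Let $(e_1,e_2,e_3)$ be the canonical basis of $\R^3$ and let $\Omega_x,\Omega_y,\Omega_z$ be the matrices of the cross products by $e_1,e_2,e_3$. The magnetization $M(t,\omega)\in\Sp^2$ of a spin with Larmor frequency $\omega$ solves
\begin{equation}\label{Bloch}
\frac{\partial M}{\partial t}(t,\omega)=\big(\omega\Omega_z+u(t)\Omega_x+v(t)\Omega_y\big)M(t,\omega),
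\qquad M(0,\omega)=M_0(\omega).
\end{equation}
The same input $(u,v)$ acts on all the frequencies. In this article, a \emph{control} is a finite concatenation of $L^1$ inputs on bounded time intervals and of \emph{pulses} $(\beta\delta_{t_0},\gamma\delta_{t_0})$. A pulse multiplies the state by $\exp(\beta\Omega_x+\gamma\Omega_y)$. A \emph{pulse sequence} is a control that vanishes between its pulses. The \emph{area} of a control is its total mass, that is, the $L^1$-norm of the integrable part of $u+iv$ plus the sum of the flip angles $|\beta+i\gamma|$. The duration $T$ is free, and $M(T)$ denotes the state at the end of the control.

Ensemble controllability of (\ref{Bloch}) was introduced by Li and Khaneja \cite{LK}. Our starting point is the article \cite{BCR} of Beauchard, Coron and Rouchon, which contains the following results.
\begin{itemize}
\item For $\omega\in\R$, exact controllability around $e_3$ with small $L^2$ controls fails in finite time.
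\item For $\omega$ in a bounded interval, pulse sequences steer every $H^1$ profile uniformly close to $e_3$.
\item For $\omega\in(0,\pi)$ and for profiles close to a pole in the $l^1$-norm $N$ of the Fourier coefficients, a control of area about $2\pi$ halves the norm $N$ of the transverse magnetization, however fast the profile oscillates.
\end{itemize}
We examine whether the second result extends to the frequency set of the first one, and whether the third one has a counterpart for large data.

Later work on bounded parameter sets includes feedback stabilization \cite{BPR} and control by a single input \cite{RABS,LBS}. On the whole line, inverse scattering and the Shinnar--Le Roux algorithm treat profiles that tend to the pole at infinity or are periodic \cite{Epstein,Magland,SLR}. The invariants of this article vanish on these two classes. When the parameter set of an ensemble has some topology, homotopy conditions are clearly needed for uniform controllability (compare \cite{AS}). Here the parameter set is contractible. To our knowledge, neither a topological obstruction nor the resulting lower bounds have been obtained for (\ref{Bloch}).

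\subsection{Controllability issues on the whole line}

Let $\T:=\R/2\pi\Z$. Our basic example is
\begin{equation}\label{example}
M_*(\omega):=F_2(\omega,\sqrt2\,\omega),\qquad
F_2(x_1,x_2):=\frac{(\cos x_1,\ \cos x_2,\ \sin x_1\sin x_2)}{\sqrt{1+\cos^2x_1\cos^2x_2}}.
\end{equation}
This profile is analytic. It is quasi-periodic, like every profile produced from $e_3$ by a pulse sequence, and its restriction to any bounded interval can be steered close to $e_3$. Nevertheless we prove that, \emph{whatever the control, the set $\{M(T,\omega);\ \omega\in\R\}$ is dense in $\Sp^2$}. The reason is that $F_2:\T^2\to\Sp^2$ has nonzero degree.

Theorem \ref{thm:line} describes all the obstructions. An almost periodic profile has a Chern class in $\bigwedge^2_{\mathbb Q}\R$. Two profiles with the same Chern class have a relative Hopf class in a quotient of $\bigwedge^3_{\mathbb Q}\R$. One profile can be steered uniformly close to the other if and only if the Chern classes agree and the Hopf class vanishes.

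Theorem \ref{thm:cost} shows what remains of these obstructions on $(0,B)$. For $M_*$, and for every obstructed quasi-periodic profile with Diophantine frequencies, the least number $n(B)$ of pulses needed to reach a fixed accuracy satisfies
$$c\,\frac{\log B}{\log\log B}\leqslant n(B)\leqslant C\log B\,(\log\log B)^4$$
for large $B$. Moreover, an arbitrary control needs an area at least $c(\log B/\log\log B)^{1/4}$. The lower bounds assume nothing about the duration or the amplitude of the control. The upper bound comes from a multiscale sequence that runs a Euclidean algorithm on the frequencies of the profile.

\subsection{Outline and remaining problems}

Section \ref{sec:prop} describes the propagators of (\ref{Bloch}). The two invariants are defined in section \ref{sec:inv}, and section \ref{sec:line} solves the controllability problem on $\R$. Section \ref{sec:cost}, which contains the main estimates, deals with bounded intervals. In section \ref{sec:comp}, we deduce that the uniform cost obtained in \cite{BCR} near the pole does not extend to all bounded sets for the norm $N$.

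We determine the exponent of $\log B$ in the number of pulses, but not the power of $\log\log B$. For the area, we only prove that the exponent lies between $1/4$ and $1$. Closing these two gaps is an open problem.

We write $X(\theta),Y(\theta),D(\theta)$ for the exponentials of $\theta\Omega_x,\theta\Omega_y,\theta\Omega_z$, and $\Omega(z):=\Re(z)\Omega_x+\Im(z)\Omega_y$ for $z\in\C$. Thus $D(\theta)\Omega(z)D(-\theta)=\Omega(e^{i\theta}z)$. Matrices carry the operator norm. In a product of rotations, the total error is at most the sum of the errors on the factors.

The space $AP$ of almost periodic functions is the uniform closure on $\R$ of the span of the functions $e^{i\lambda\omega}$, $\lambda\in\R$. The space $C_0$ consists of the continuous functions that tend to $0$ at $\pm\infty$. Every $a\in AP+C_0$ has a unique almost periodic part $a^{ap}$. The map $a\mapsto a^{ap}$ is multiplicative and $\|a^{ap}\|_\infty\leqslant\|a\|_\infty$. Hence $AP+C_0$, like $AP$, is a closed algebra, stable under composition with continuous functions. We denote by $\mathcal X$ the set of maps $M:\R\to\Sp^2$ with components in $AP+C_0$, and call them \emph{asymptotically almost periodic}. For such a map, $M^{ap}$ takes its values in $\Sp^2$. A \emph{homotopy} in any of these spaces is a path that is continuous for the uniform norm on $\R$.

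\section{Propagators}\label{sec:prop}

The propagator of a control is the map $U:\R\to SO(3)$ such that $M(T,\omega)=U(\omega)M_0(\omega)$ for every $M_0$.

\begin{Def}
A \emph{word} of length at most $\ell$ is a map $\omega\mapsto R\,e^{\omega A_1}\cdots e^{\omega A_\ell}$, with $R\in SO(3)$ and $A_j\in\mathfrak{so}(3)$.
\end{Def}

Length is subadditive under products. It does not increase under inversion or under an affine substitution of the variable.

\begin{Lem}\label{lem:words}
\textbf{(i)} A word of length $\ell$ is the propagator of a sequence of at most $6(\ell+1)$ pulses, applied at distinct times.

\textbf{(ii)} Every propagator $U$ has its entries in $AP+C_0$, and $U^{ap}$ is a word.

\textbf{(iii)} Every word is homotopic to $I$ in $AP(\R,SO(3))$.
\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem:words}:}
\textbf{(i)} A word can be written $R_\ell D(\tau_\ell\omega)\cdots R_1D(\tau_1\omega)R_0$ with $\tau_j\geqslant0$, and each $R_j$ has the form $X(\alpha)Y(\beta)X(\gamma)$. The spin echo identity $X(\theta)=X(\theta+\pi)D(\omega)X(\pi)D(\omega)$, used in \cite{BCR}, realizes $X(\theta)$ with two pulses, each preceded by a delay. The same identity holds for $Y$.

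\textbf{(ii)} For an $L^1$ input on $(0,T)$, the Dyson series of $D(-T\omega)U(\omega)$ converges uniformly in $\omega$. Its term of order $k\geqslant1$ is a combination of Fourier transforms of functions in $L^1(\R^k)$, evaluated at $(\pm\omega,\dots,\pm\omega)$. By the Riemann--Lebesgue lemma, $U(\omega)-D(T\omega)$ has its entries in $C_0$. The general case follows by taking products.

\textbf{(iii)} The path $s\mapsto D(\tau\omega/2)X(s)D(-\tau\omega/2)X(-s)$, $s\in[0,\pi]$, joins $I$ to $D(\tau\omega)$, and $SO(3)$ is connected. $\Box$

\medskip
For the converse direction we use the factorization behind the Shinnar--Le Roux algorithm, in the form of \cite[Theorem 2]{Haah}: \emph{an $SU(2)$-valued trigonometric polynomial of degree $m$ in $x$ is the product of a constant matrix and of at most $2m$ factors $e^{ix/2}\Pi+e^{-ix/2}(I-\Pi)$, with $\Pi$ orthogonal projections of rank one.} Its image in $SO(3)$ is therefore a word in $x$ of length at most $2m$. The first step of the next proof is standard in quantum signal processing \cite{LC}.

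\begin{Lem}\label{lem:approx}
\textbf{(i)} For every real $\theta\in AP$, the maps $X(\theta),Y(\theta),D(\theta)$ are uniform limits of words. For every real $\theta\in AP+C_0$, they are uniform limits of propagators.

\textbf{(ii)} Let $H:\T^d\to SO(3)$ be real analytic and null-homotopic. There exists $C$ such that, for all $\nu\in\R^d$ and $\eta\in(0,1/2)$, some word $W$ of length at most $C\log^{d+1}(1/\eta)$ satisfies $\sup_{\omega\in\R}\|W(\omega)-H(\omega\nu)\|\leqslant\eta$.
\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem:approx}:} The three axes are exchanged by constant conjugations, so any one of them may be used.

\emph{First step: $\theta=a\cos x$, with $a$ in a bounded set.}
A Taylor polynomial of order $C\log(1/\eta)$ approximates $e^{-i\theta/2}$ within $\eta^2$. Dividing it by $1+\eta^2$ gives a trigonometric polynomial $p$ with $|p|\leqslant1$ and $|p-e^{-i\theta/2}|\leqslant2\eta^2$. The Fej\'er--Riesz theorem gives a trigonometric polynomial $q$, of degree at most $2\deg p$, with $|q|^2=1-|p|^2\leqslant4\eta^2$. The matrix $\left(\begin{smallmatrix}p&-\bar q\\ q&\bar p\end{smallmatrix}\right)$ belongs to $SU(2)$ and is within $4\eta$ of $\mathrm{diag}(e^{-i\theta/2},e^{i\theta/2})$. Thus $D(a\cos x)$ is within $8\eta$ of a word of length $C\log(1/\eta)$.

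\emph{Second step: Proof of (i).}
Since $D(\theta+\theta')=D(\theta)D(\theta')$, the first step settles the case $\theta\in AP$. For $\theta\in C_0$ we may assume, by density, that $\theta(\omega)=\int_{-\tau}^\tau a(t)e^{-i\omega t}dt$ with $a\in L^1$. The input $u+iv=a(t-\tau)/m$ on $(0,2\tau)$ has the propagator
$$D(\tau\omega)\Big(I+\frac{\theta(\omega)}{m}\Omega_x+O(m^{-2})\Big)D(\tau\omega),$$
with a remainder uniform in $\omega$. We multiply it on both sides by the word $D(-\tau\omega)$ and take the $m$-th power. The result is a propagator, and it tends uniformly to $X(\theta)$ as $m\to\infty$.

\emph{Third step: Proof of (ii).}
Sample a homotopy from $I$ to $H$ finely, and approximate the intermediate maps by analytic ones. This expresses $H$ as a finite product of analytic maps close to $I$. Each of them equals $X(\alpha)Y(\beta)D(\gamma)$ with $\alpha,\beta,\gamma:\T^d\to\R$ analytic. We truncate the Fourier series of these angles at the degree $C\log(1/\eta)$. This leaves $C\log^d(1/\eta)$ rotations about coordinate axes, with angles $a\cos((k\cdot\nu)\omega+\varphi)$ and $a$ bounded. We apply the first step to each of them, with accuracy $\eta/(C\log^d(1/\eta))$. $\Box$

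\section{Two conserved quantities}\label{sec:inv}

This section adapts to almost periodic maps the classification, due to Pontryagin \cite{Pontryagin}, of the maps from a $3$-complex to $\Sp^2$. We use the quaternionic form given by Auckly and Kapitanski \cite{AK}. A Chern class of the same kind is known in the theory of almost periodic divisors, developed by Tornehave, Ronkin and Favorov (see \cite{Favorov}).

\subsection{Definitions}

Let $\bigwedge^k$ be the $k$-th exterior power of $\R$, viewed as a vector space over $\mathbb Q$. For $\nu\in\R^d$, let $\iota_\nu:H^*(\T^d;\Z)\to\bigwedge^*$ be the ring morphism that sends $dx_j/2\pi$ to $\nu_j$. It is injective when the $\nu_j$ are rationally independent. For every integer matrix $P$, we have $\iota_\nu\circ P^*=\iota_{P\nu}$.

Let $G\in AP(\R,\Sp^k)$. A \emph{model} of $G$ is a pair $(F,\nu)$, with $F:\T^d\to\Sp^k$ continuous and $\nu\in\R^d$, such that $\sup_\omega|G(\omega)-F(\omega\nu)|<1$. Normalizing trigonometric polynomials gives arbitrarily accurate models, with $F$ smooth and $\nu$ rationally independent. We set
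$$[G]:=\iota_\nu(F^*o_k)\in{\textstyle\bigwedge^k},$$
where $o_k$ is the orientation class of $\Sp^k$.

This class does not depend on the model. Indeed, let $(F',\nu')$ be another one, and write $\nu=P\mu$, $\nu'=P'\mu$ with $P,P'$ integer matrices and $\mu$ rationally independent. By Kronecker's theorem, $\|F\circ P-F'\circ P'\|_\infty<2$, so these two maps are homotopic. A model of $G$ is also a model of all nearby maps, so $[G]$ is a homotopy invariant.

For $M\in AP(\R,\Sp^2)$, the \emph{Chern class} is $\mathrm c(M):=[M]$. Explicitly,
$$\mathrm c(M)=\sum_{i<j}c_{ij}\,\nu_i\wedge\nu_j,$$
where $c_{ij}$ is the degree of $F$ on the coordinate torus of indices $i,j$. The map $F_2$ of (\ref{example}) has degree $2$, because $e_3$ has the two preimages $\pm(\pi/2,\pi/2)$, both with Jacobian $1$. Hence $\mathrm c(M_*)=2\,(1\wedge\sqrt2)\neq0$.

We identify $\Sp^3$ with the unit quaternions and $\Sp^2$ with the imaginary ones. Then $\Sp^3$ acts by the rotations $K\cdot p:=KpK^{-1}$. For $p,p'\in\Sp^2$ with $p'\neq-p$, let
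$$r(p,p'):=\frac{1-p'p}{|1-p'p|}\in\Sp^3.$$
This map is analytic, $r(p,p')\cdot p=p'$ and $r(p,p)=1$. Multiplication in $\Sp^3$ pulls $o_3$ back to $o_3\otimes1+1\otimes o_3$, so
\begin{equation}\label{additive}
[KK']=[K]+[K'],\qquad K,K'\in AP(\R,\Sp^3).
\end{equation}
Let $F_3:\T^3\to\Sp^3$ be the normalization of
$$2-\cos x_1-\cos x_2-\cos x_3+\mathbf i\sin x_1+\mathbf j\sin x_2+\mathbf k\sin x_3.$$
It is analytic, and the value $-1$ has a single preimage, which is regular. We orient $\Sp^3$ so that $F_3$ has degree $1$.

\begin{Lem}\label{lem:hopf}
Let $M_0,M_1\in AP(\R,\Sp^2)$ have the same Chern class $\mathrm c$. Then
$$\mathrm h(M_0,M_1):=\big\{[K];\ K\in AP(\R,\Sp^3),\ K\cdot M_0=M_1\big\}$$
is a coset of $\mathrm c\wedge\R$ in $\bigwedge^3$.
\end{Lem}

We call $\mathrm h(M_0,M_1)\in\bigwedge^3/(\mathrm c\wedge\R)$ the \emph{Hopf class}.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:hopf}:}
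Take models $(G_0,\nu)$ and $(G_1,\nu)$ with the same rationally independent $\nu$. Then $G_0^*o_2=G_1^*o_2$, so the pull-backs of the Hopf bundle by $G_0$ and $G_1$ are isomorphic. An isomorphism between them is a continuous map $\widetilde K:\T^d\to\Sp^3$ with $\widetilde K\cdot G_0=G_1$. The map
$$K(\omega):=r(G_1(\omega\nu),M_1(\omega))\,\widetilde K(\omega\nu)\,r(M_0(\omega),G_0(\omega\nu))$$
satisfies $K\cdot M_0=M_1$.

The other solutions are the maps $K(a+bM_0)$ with $a+ib\in AP(\R,\Sp^1)$. The map $(a+ib,p)\mapsto a+bp$ from $\Sp^1\times\Sp^2$ to $\Sp^3$ has degree $\pm2$. Therefore $[a+bM_0]=\pm2[a+ib]\wedge\mathrm c$. Since $[e^{i\lambda\omega}]=\lambda$, these classes fill $\mathrm c\wedge\R$, and (\ref{additive}) gives the result. $\Box$

\subsection{Completeness of the invariants}

Maps from a fixed torus of large dimension to $\Sp^2$ have further invariants. These disappear here, because frequencies can be divided by integers.

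\begin{Prop}\label{prop:top}
\textbf{(i)} Two maps $M_0,M_1$ are homotopic in $AP(\R,\Sp^2)$ if and only if $\mathrm c(M_0)=\mathrm c(M_1)$ and $\mathrm h(M_0,M_1)=0$.

\textbf{(ii)} The Chern classes are exactly the elements $\lambda\wedge\mu$ with $\lambda,\mu\in\R$. For each $M_0$, the class $\mathrm h(M_0,\cdot)$ takes every value in $\bigwedge^3/(\mathrm c(M_0)\wedge\R)$.

\textbf{(iii)} Every $M_0\in AP(\R,\Sp^2)$ is homotopic to a map
\begin{equation}\label{normalform}
\omega\mapsto\big(F_3(\omega\nu^1)\cdots F_3(\omega\nu^l)\big)\cdot F_2(\omega\nu^0),\qquad\nu^0\in\R^2,\quad\nu^1,\dots,\nu^l\in\R^3.
\end{equation}
\end{Prop}

\noindent\textbf{Proof of Proposition \ref{prop:top}:}
\textbf{(i)} A homotopy provides a chain $M_0=M^0,\dots,M^m=M_1$ with small steps. The product of the maps $r(M^j,M^{j+1})$ sends $M_0$ to $M_1$. Each factor is close to $1$ and thus has class $0$. Hence $\mathrm h(M_0,M_1)=0$.

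Conversely, suppose that $K\cdot M_0=M_1$ and $[K]=0$. Let $(G,\nu)$ be a model of $K$ with $\nu$ rationally independent, so that $G^*o_3=0$. We claim that $x\mapsto G(mx)$ is null-homotopic for some integer $m\geqslant1$.

Let $S_k$ be the $k$-connected cover of $\Sp^3$. Since $G^*o_3=0$, the map $G$ lifts to $S_3$. For $k\geqslant4$, the obstruction to lifting a map $\T^d\to S_{k-1}$ to $S_k$ is a class in $H^k(\T^d;\pi_k(\Sp^3))$. The group $\pi_k(\Sp^3)$ is finite for $k\geqslant4$, by Serre's theorem \cite{Serre}. Composition with $x\mapsto mx$ multiplies the obstruction by $m^k$, and so kills it for a suitable $m$. After finitely many steps we have a lift to a $d$-connected space, which proves the claim.

As $G(\omega\nu)=G(m\,\omega\nu/m)$, it follows that $K$ is homotopic to $1$ in $AP(\R,\Sp^3)$. Letting this homotopy act on $M_0$ joins $M_1$ to $M_0$.

\textbf{(ii), (iii)} Since $o_2^2=0$, a Chern class satisfies $\mathrm c\wedge\mathrm c=0$, so it is a decomposable bivector. Conversely, $F_2(\lambda\omega/2,\mu\omega)$ has the class $\lambda\wedge\mu$. By (\ref{additive}), the product $F_3(\omega\nu^1)\cdots F_3(\omega\nu^l)$ has the class $\sum_j\nu^j_1\wedge\nu^j_2\wedge\nu^j_3$, which is an arbitrary element of $\bigwedge^3$. This gives (ii), and (iii) follows from (i). $\Box$

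\section{Approximate controllability on the whole line}\label{sec:line}

For profiles in $\mathcal X$, we define $\mathrm c$ and $\mathrm h$ through the almost periodic parts.

\begin{thm}\label{thm:line}
Let $M_0:\R\to\Sp^2$ and $M_1\in\mathcal X$ (for instance $M_1\equiv e_3$). The following statements are equivalent.
\begin{itemize}
\item[\textbf{(a)}] For every $\epsilon>0$, some control gives $\sup_{\omega\in\R}|M(T,\omega)-M_1(\omega)|<\epsilon$.
\item[\textbf{(b)}] $M_0\in\mathcal X$, and some control gives $\sup_{\omega\in\R}|M(T,\omega)-M_1(\omega)|<2$.
\item[\textbf{(c)}] $M_0\in\mathcal X$, $\mathrm c(M_0)=\mathrm c(M_1)$ and $\mathrm h(M_0,M_1)=0$.
\end{itemize}
When they hold and both profiles are almost periodic, pulse sequences suffice in (a).
\end{thm}

We call $M_0\in\mathcal X$ \emph{unobstructed} if $\mathrm c(M_0)=0$ and $\mathrm h(M_0,e_3)=0$, and \emph{obstructed} otherwise. The profile $M_*$ is obstructed. So is $F_3(\omega,\sqrt2\omega,\sqrt3\omega)\cdot e_3$, whose Chern class vanishes. Applying the theorem to all constant targets shows that an obstructed profile keeps a dense range in $\Sp^2$ under every control.

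\medskip
\noindent\textbf{Proof of Theorem \ref{thm:line}:}

\emph{First step: (a) implies (b).}
The profile $M_0$ is a uniform limit of maps $U^{-1}M_1$. By Lemma \ref{lem:words}, these maps belong to the closed set $\mathcal X$.

\emph{Second step: (b) implies (c).}
We have $\|U^{ap}M_0^{ap}-M_1^{ap}\|_\infty<2$, so normalized linear interpolation joins $U^{ap}M_0^{ap}$ to $M_1^{ap}$. By Lemma \ref{lem:words}, $U^{ap}M_0^{ap}$ is also homotopic to $M_0^{ap}$. Proposition \ref{prop:top} applies.

\emph{Third step: every $M\in\mathcal X$ is homotopic to $M^{ap}$ in $\mathcal X$.}
For $|\omega|$ large, set $K:=r(M^{ap},M)$, which tends to $1$ at infinity. Over the remaining compact interval, the solutions of $K\cdot M^{ap}=M$ form a trivial circle bundle. So $K$ extends to a continuous solution on $\R$. It is a loop in $\Sp^3$ based at $1$. A contraction of this loop, acting on $M^{ap}$, is the required homotopy.

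\emph{Fourth step: (c) implies (a).}
By Proposition \ref{prop:top} and the third step, there is a chain $M_0=M^0,\dots,M^m=M_1$ in $\mathcal X$ with small steps. The rotation associated with $r(M^j,M^{j+1})$ is close to $I$. It thus equals $X(\alpha)Y(\beta)D(\gamma)$, where the three angles are continuous functions of $(M^j,M^{j+1})$ and belong to $AP+C_0$. By Lemma \ref{lem:approx}, the product of these rotations is a uniform limit of propagators, and it sends $M_0$ to $M_1$. When both profiles are almost periodic, the chain can be taken in $AP$, and the product is a uniform limit of words. $\Box$

\section{The cost of the obstruction on a bounded interval}\label{sec:cost}

Fix $M_0\in AP(\R,\Sp^2)$ and $\epsilon\in(0,2)$, and consider the requirement
\begin{equation}\label{goal}
|M(T,\omega)-e_3|\leqslant\epsilon,\qquad\forall\omega\in[0,B].
\end{equation}
Let $n(B)$ be the least number of pulses in a pulse sequence satisfying (\ref{goal}). Let $A(B)$ be the infimum of the areas of all the controls satisfying (\ref{goal}). Every pulse is equivalent to one with flip angle at most $\pi$, so $A(B)\leqslant\pi n(B)$.

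\begin{thm}\label{thm:cost}
There are constants $c,C>0$, depending on $M_0$ and $\epsilon$, such that the following statements hold for large $B$.

\textbf{(i)} If $M_0$ is unobstructed, then $n(B)\leqslant C$. In all cases,
$$n(B)\leqslant C\log B\,(\log\log B)^4.$$

\textbf{(ii)} If $M_0$ is obstructed, then $A(B)$ and $n(B)$ tend to $+\infty$ with $B$.

\textbf{(iii)} Assume that $M_0$ is obstructed and that $M_0(\omega)=G(\omega\nu)$, with $G:\T^d\to\Sp^2$ continuous and $\nu$ Diophantine: there exist $\gamma,\sigma>0$ such that $|a\cdot\nu|\geqslant\gamma|a|^{-\sigma}$ for every $a\in\Z^d\setminus\{0\}$. Then
$$n(B)\geqslant c\,\frac{\log B}{\log\log B},\qquad A(B)\geqslant c\Big(\frac{\log B}{\log\log B}\Big)^{1/4}.$$
\end{thm}

We prove (i) in section \ref{sub:upper}. The number of pulses is bounded from below in section \ref{sub:periods}, and the area in section \ref{sub:area}.

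\subsection{A multiscale pulse sequence}\label{sub:upper}

\noindent\textbf{Proof of Theorem \ref{thm:cost} (i):}
The first assertion follows from Theorem \ref{thm:line}. By the same theorem and Proposition \ref{prop:top}, a pulse sequence independent of $B$ brings any $M_0$ within $\epsilon/2$ of a profile (\ref{normalform}). Inverses of words are words. Hence, by Lemma \ref{lem:words}, it suffices to approximate on $[0,B]$, with a fixed accuracy $\epsilon'$,
\begin{itemize}
\item the profile $F_2(\omega\nu)$ by $W(\omega)e_3$,
\item the rotation associated with $F_3(\omega\nu)$ by $W(\omega)$,
\end{itemize}
where in each case $W$ is a word of length $C\log B(\log\log B)^4$.

Let $d\in\{2,3\}$. Let $\mathcal S$ be the finite set of the linear maps of $\R^d$ that replace one pair $(x_i,x_j)$ of coordinates by $(x_i/2,2x_j)$ or by $(x_i\pm x_j,x_j)$. They have determinant $1$.

\emph{First step: each $g\in\mathcal S$ is realized by a null-homotopic map.}
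The matrix $2g$ has integer entries. The analytic maps $y\mapsto F_d(2y)$ and $y\mapsto F_d(2gy)$ from $\T^d$ to $\Sp^d$ have the same degree, so they are homotopic by Hopf's theorem. Therefore there is an analytic null-homotopic map $H_g:\T^d\to\Sp^3$ such that
\begin{equation}\label{renorm}
F_d(x)=H_g(x/2)\,F_d(gx),\qquad\forall x\in\R^d,
\end{equation}
where $H_g$ acts by rotation if $d=2$ and by multiplication if $d=3$. For $d=3$, this formula defines $H_g$. For $d=2$, we join the two maps by a chain of analytic maps with small steps, and multiply the corresponding maps $r$.

\emph{Second step: for every $\nu\in\R^d$, some $g\in\mathcal S$ satisfies $|g\nu|_1\leqslant\frac{13}{15}|\nu|_1$.}
Let $\lambda,\mu$ be the two coordinates of largest modulus, with $|\mu|\leqslant|\lambda|$. If $|\mu|\leqslant|\lambda|/4$, we replace them by $(\lambda/2,2\mu)$. Otherwise we replace $\lambda$ by the number $\lambda\pm\mu$ of modulus $|\lambda|-|\mu|$. In both cases $|\lambda|+|\mu|$ loses at least one fifth of its value, and this value is at least $\frac23|\nu|_1$.

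\emph{Third step: Conclusion.}
Define $\nu^{(0)}:=\nu$ and $\nu^{(j+1)}:=g_j\nu^{(j)}$ by the second step. Iterating (\ref{renorm}) gives
$$F_d(\omega\nu)=H_{g_0}(\omega\nu^{(0)}/2)\cdots H_{g_{J-1}}(\omega\nu^{(J-1)}/2)\,F_d(\omega\nu^{(J)}).$$
For some $J\leqslant C\log B$, the last factor is within $\epsilon'/4$ of the constant $F_d(0)$ on $[0,B]$. By Lemma \ref{lem:approx} (ii), each of the $J$ other rotations is within $\epsilon'/(2J)$ of a word of length $C(\log\log B)^{d+1}$. The constant is the same for all of them, because $\mathcal S$ is finite and the lemma is uniform in $\nu$. $\Box$

\subsection{Almost periods and the number of pulses}\label{sub:periods}

From now on $M_0$ is obstructed. For $f\in L^\infty((0,A),\C)$, let $V_s[f]$ be the solution of
$$\frac{dV_s}{ds}=\Omega(f(s))V_s,\qquad V_0=I,$$
and let $V[f]:=V_A[f]$. Duhamel's formula gives
\begin{equation}\label{lip}
\|V[f]-V[g]\|\leqslant\|f-g\|_{L^1}.
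\end{equation}
Consider a control of area at most $A$. In the rotating frame, its generator is $\Omega((u+iv)e^{-i\omega t})$. We take the accumulated area $s$ as the new variable, so that a pulse becomes an interval on which $t$ is constant. This gives
\begin{equation}\label{frame}
U(\omega)=D(T\omega)\,V[fe^{-i\omega t}],
\end{equation}
where $t=t(s)$ is bounded and measurable and $|f|\leqslant1$. If the area is less than $A$, we extend $f$ by $0$.

Let $\kappa:=1-\epsilon^2/4\in(0,1)$. Fix a model $(F,\nu)$ of $M_0$ with error at most $\kappa$, with $F$ smooth and $\nu$ rationally independent. In case (iii), we keep the given $\nu$. Then
\begin{equation}\label{essential}
F\circ P\text{ is not null-homotopic if }P\in\Z^{d\times d}\text{ and }\det P\neq0.
\end{equation}
Otherwise $F(\omega\nu)=(F\circ P)(\omega P^{-1}\nu)$, and hence $M_0$, would be homotopic to a constant in $AP(\R,\Sp^2)$.

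\begin{Def}
The function $t$ being given, $f$ is \emph{$(L,\kappa')$-successful} if there exists $x\in\T^d$ such that
$$\big\langle V[fe^{-i\omega t}]\,F(x+\omega\nu),e_3\big\rangle\geqslant-1+\kappa',\qquad\forall\omega\in[0,L].$$
\end{Def}

Since $D(T\omega)$ fixes $e_3$, a control satisfying (\ref{goal}) gives a $(B,\kappa)$-successful function. The next lemma says that a successful function cannot have many almost periods. Indeed, these would close the frequency interval up into a torus.

\begin{Lem}\label{lem:closing}
There exist $\delta\in(0,1)$ and a function $\Phi:[1,\infty)\to(0,\infty)$, depending only on $F,\nu,\kappa$, with the following property. Let $f$ be $(L,\kappa/2)$-successful. Let $E\subset[0,L]$ have measure at least $e^{-b}L$, with $b\geqslant1$, and assume that
\begin{equation}\label{periods}
\int_0^A|f|\,\big|e^{-i\xi t}-e^{-i\xi't}\big|\,ds\leqslant\delta,\qquad\forall\xi,\xi'\in E.
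\end{equation}
Then $L\leqslant\Phi(b)$. If $\nu$ is Diophantine, one can take $\Phi(b)=e^{Cb}$.
\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem:closing}:}
Choose $\delta\in(0,1)$ with $d\delta(\pi/2+\mathrm{Lip}\,F)<\kappa/2$. Cut $\T^d$ into finitely many sets of diameter at most $\delta$, and keep the largest part of $E$ on which $\xi\nu$ stays in one of them. This only adds a constant to $b$. For every $\xi\in E-E$, there is now $k(\xi)\in\Z^d$ with
$$|\xi\nu-2\pi k(\xi)|\leqslant\delta.$$

\emph{First step: construction of $d$ independent almost periods.}
Let $Q:=\lceil2e^b\rceil$. If $R>0$ and $QR\leqslant L$, the sets $E+jR$, $0\leqslant j\leqslant Q$, lie in $[0,2L]$ and their total measure exceeds $2L$. Two of them intersect, so $E-E$ meets $[R,QR]$.

Set $L_0:=1$. Suppose that $j<d$ and that we have found $\xi_1,\dots,\xi_j\in(E-E)\cap[0,L_j]$ whose vectors $k(\xi_i)$ are linearly independent. By Cramer's rule, some $a\in\Z^d\setminus\{0\}$ with $|a|\leqslant CL_j^d$ is orthogonal to these vectors. Let
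$$R_j:=L_j+\max\Big\{\frac{|a'|}{|a'\cdot\nu|};\ a'\in\Z^d,\ 0<|a'|\leqslant CL_j^d\Big\},\qquad L_{j+1}:=QR_j.$$
If $L_{j+1}\leqslant L$, we can pick $\xi_{j+1}\in(E-E)\cap[R_j,L_{j+1}]$. Then
$$2\pi|a\cdot k(\xi_{j+1})|\geqslant R_j|a\cdot\nu|-\delta|a|>0,$$
so $k(\xi_{j+1})$ is independent of the previous vectors.

The numbers $L_j$ do not depend on $f$, $t$ or $E$, and we set $\Phi(b):=dL_d$. In the Diophantine case, $L_{j+1}\leqslant CQL_j^{d(1+\sigma)}$, so $\Phi(b)\leqslant e^{Cb}$. Assume, for a contradiction, that $L>\Phi(b)$. We then obtain $\xi_1,\dots,\xi_d\in(E-E)\cap[0,L/d]$ such that the matrix $P$ with columns $k(\xi_j)$ has nonzero determinant.

\emph{Second step: closing up.}
Let $n_j(s)$ be a nearest integer to $\xi_jt(s)/2\pi$. We have $|\xi_jt-2\pi n_j|\leqslant\frac\pi2|e^{-i\xi_jt}-1|$, so (\ref{periods}) gives
$$\int_0^A|f|\,|\xi_jt-2\pi n_j|\,ds\leqslant\frac{\pi\delta}2.$$
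Since the $n_j$ take integer values, the formula
$$\Gamma(y):=V\big[fe^{-i(y_1n_1+\dots+y_dn_d)}\big]\,F(x+Py)$$
defines a continuous map $\Gamma:\T^d\to\Sp^2$. Replacing $f$ by $\rho f$, $\rho\in[0,1]$, and moving $x$ to $0$ shows that $\Gamma$ is homotopic to $F\circ P$.

For $y\in[0,2\pi]^d$, the frequency $\omega:=\sum_jy_j\xi_j/2\pi$ belongs to $[0,L]$ and $|\omega\nu-Py|\leqslant d\delta$. Using (\ref{lip}), we get
$$\big|\Gamma(y)-V[fe^{-i\omega t}]F(x+\omega\nu)\big|\leqslant d\delta\Big(\frac\pi2+\mathrm{Lip}\,F\Big)<\frac\kappa2.$$
So $\Gamma$ omits $-e_3$ and is null-homotopic. This contradicts (\ref{essential}). $\Box$

\medskip
\noindent\textbf{Proof of the bound on $n(B)$ in Theorem \ref{thm:cost} (iii):}
Consider a sequence of $n\geqslant1$ pulses satisfying (\ref{goal}), applied at times $t_1,\dots,t_n$ with flip angles at most $\pi$. The integral in (\ref{periods}) is at most $\pi\sum_j|e^{-i\xi t_j}-e^{-i\xi't_j}|$. Cut the unit circle into $\lceil2\pi^2n/\delta\rceil$ equal arcs, and sort the points $\xi\in[0,B]$ according to the arcs that contain $e^{-i\xi t_1},\dots,e^{-i\xi t_n}$. The largest class satisfies the assumptions of Lemma \ref{lem:closing} with $L=B$ and $b=Cn\log(n+1)$. Thus $\log B\leqslant Cn\log(n+1)$. $\Box$

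\subsection{Lower bound on the area}\label{sub:area}

A control of small area may have no useful almost periods, for example when it is an $L^1$ function. We will replace it by another successful function that has many. The idea is to average over a random shift $\xi$ of the frequency, which multiplies $f$ by $\E\,e^{-i\xi t}$. The first lemma estimates the error caused by the nonlinearity of $V$.

\begin{Lem}\label{lem:average}
Let $g$ be a random function on $(0,A)$ with $|g|\leqslant1$, and let $g_0:=\E g$. Assume that, for some $\lambda\geqslant0$,
$$\E\Big(\Re\int_0^A\varphi\,(g-g_0)\,ds\Big)^2\leqslant\lambda^2$$
for every deterministic $\varphi$ with $|\varphi|\leqslant1$. Then
$$\|\E V[g]-V[g_0]\|\leqslant3\lambda\int_0^A\big(\E|g(s)-g_0(s)|^2\big)^{1/2}ds.$$
\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem:average}:}
The rotation $O(s):=V_s[g_0]^{-1}V_s[g]$ solves $O'=JO$, where
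$$J(s):=V_s[g_0]^{-1}\,\Omega(g(s)-g_0(s))\,V_s[g_0].$$
Let $R(s):=\int_s^AJ$. An integration by parts gives
$$O(A)-I=R(0)+\int_0^AR(s)J(s)O(s)\,ds.$$
The first term has mean zero. Each of the nine entries of $R(s)$ has the form $\Re\int\varphi\,(g-g_0)$, with $\varphi$ deterministic and $|\varphi|\leqslant1$. Hence $\E\|R(s)\|^2\leqslant9\lambda^2$. Since $\|J\|=|g-g_0|$, the Cauchy--Schwarz inequality ends the proof. $\Box$

\medskip
The second lemma provides a law for $\xi$ that is not too concentrated and for which $\lambda$ is small. Reducing correlations at a small cost in entropy is a known principle in mean-field theory (see \cite{Eldan} and the references therein). We prove the version we need.

\begin{Lem}\label{lem:pin}
Let $\mu_0$ be a probability measure, and let $\Psi$ be a random vector with values in a compact subset of a real Hilbert space, with $\|\Psi\|^2\leqslant A$. Let $p\geqslant1$ and $0<\Delta_0\leqslant A$. There exists a probability measure $\mu\leqslant e\,(Ap/\Delta_0)^p\mu_0$ such that $\Delta:=\E_\mu\|\Psi-\E_\mu\Psi\|^2$ satisfies either $\Delta\leqslant\Delta_0$, or
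$$\mathrm{Var}_\mu\langle\phi,\Psi\rangle\leqslant\frac\Delta p\,\|\phi\|^2\quad\text{for every vector }\phi.$$
\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem:pin}:}
We maximize
$$\psi(y,\beta):=\log\E_{\mu_0}e^{-\beta\|\Psi-y\|^2}+p\log\beta$$
over all vectors $y$ and all $\beta\in(0,p/\Delta_0]$. Projecting $y$ on the closed convex hull of the range of $\Psi$, which is compact, does not decrease $\psi$. Moreover $\psi\leqslant p\log\beta$. So the maximum is attained at some $(y,\beta)$.

Let $\mu$ be the probability measure proportional to $e^{-\beta\|\Psi-y\|^2}\mu_0$. From $\psi(y,\beta)\geqslant\psi(0,1/A)\geqslant-1-p\log A$, we see that its density is at most $e(A\beta)^p$. The first and second order conditions in $y$ read
$$y=\E_\mu\Psi,\qquad4\beta^2\,\mathrm{Var}_\mu\langle\phi,\Psi\rangle\leqslant2\beta\|\phi\|^2.$$
The condition in $\beta$ reads $\Delta\leqslant p/\beta$, with equality if $\beta<p/\Delta_0$. Thus $\beta=p/\Delta_0$ gives the first alternative and $\beta<p/\Delta_0$ gives the second. $\Box$

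\medskip
\noindent\textbf{End of the proof of Theorem \ref{thm:cost}:}
Consider a control satisfying (\ref{goal}), of area at most $A$, with $A\geqslant2$. Let $f_0$ and $t$ be given by (\ref{frame}). With the number $\delta$ of Lemma \ref{lem:closing}, set
$$\Delta_0:=\frac{\delta^2}{8A},\qquad m:=\Big\lceil\frac{2A}{\Delta_0}\Big\rceil,\qquad p:=\Big(\frac{24A^2}\kappa\Big)^2,\qquad L:=\frac B{m+1}.$$
By the pigeonhole principle, there are $x_1\in\T^d$ and $S\subset[0,L]$, of measure at least $(Cm)^{-d}L$, such that
\begin{equation}\label{S}
\mathrm{Lip}(F)\,\mathrm{dist}(\xi\nu,x_1)\leqslant\frac\kappa{4m},\qquad\forall\xi\in S.
\end{equation}
Let $\mu_0$ be the normalized Lebesgue measure on $S$.

\emph{First step: the iteration.}
Given $f_j$ with $|f_j|\leqslant1$, we apply Lemma \ref{lem:pin} to $\Psi(\xi):=e^{-i\xi t}$ in $L^2(|f_j|ds)$, viewed as a real Hilbert space. The map $\Psi$ is continuous on $[0,L]$, so the compactness assumption holds. We obtain a measure $\mu$ on $S$ and, with $\chi(s):=\E_\mu e^{-i\xi t(s)}$,
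$$\Delta^{(j)}=\int_0^A|f_j|\,(1-|\chi|^2)\,ds.$$
If $\Delta^{(j)}\leqslant\Delta_0$, we stop. Otherwise we set $f_{j+1}:=\chi f_j$. In that case
$$\|f_j\|_{L^1}-\|f_{j+1}\|_{L^1}\geqslant\Delta^{(j)}/2.$$
Therefore the sum of the $\Delta^{(j)}$ over the steps performed is at most $2A$, and there are at most $m$ such steps.

\emph{Second step: the function remains successful.}
Suppose that $f_j$ is $(B-jL,\kappa_j)$-successful, with base point $x$, and that $\Delta^{(j)}>\Delta_0$. Fix $\omega\in[0,B-(j+1)L]$. Let $g:=f_je^{-i(\omega+\xi)t}$, where $\xi$ has the law $\mu$. Its mean is $g_0=f_{j+1}e^{-i\omega t}$.

If $|\varphi|\leqslant1$, then $\Re\int\varphi\,(g-g_0)=\langle\phi,\Psi-\chi\rangle$ for a vector $\phi$ with $\|\phi\|^2\leqslant A$. So Lemma \ref{lem:average} applies with $\lambda^2=A\Delta^{(j)}/p$. Moreover,
$$\int_0^A(\E|g-g_0|^2)^{1/2}ds=\int_0^A|f_j|\sqrt{1-|\chi|^2}\,ds\leqslant\sqrt{A\Delta^{(j)}}.$$
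Hence $\|\E V[g]-V[g_0]\|\leqslant3A\Delta^{(j)}/\sqrt p$.

On the other hand, the success of $f_j$ at the frequency $\omega+\xi$ and (\ref{S}) give
$$\big\langle V[g]\,F(x+x_1+\omega\nu),e_3\big\rangle\geqslant-1+\kappa_j-\frac\kappa{4m},\qquad\forall\xi\in S.$$
Taking the mean, we find that $f_{j+1}$ is $(B-(j+1)L,\kappa_{j+1})$-successful, with base point $x+x_1$ and
$$\kappa_{j+1}:=\kappa_j-\frac\kappa{4m}-\frac{3A\Delta^{(j)}}{\sqrt p}.$$
We start from $\kappa_0=\kappa$, and the total loss is at most $\kappa/4+6A^2/\sqrt p=\kappa/2$. So the function $f$ at which we stop is $(L,\kappa/2)$-successful.

\emph{Third step: Conclusion.}
At the last stage, let $E:=\{\xi\in S;\ \|\Psi(\xi)-\chi\|^2\leqslant2\Delta_0\}$. For $\xi,\xi'\in E$, the integral in (\ref{periods}) is at most $2\sqrt{2A\Delta_0}=\delta$. Markov's inequality gives $\mu(E)\geqslant1/2$, and so
$$\frac{|E|}L\geqslant\frac1{2e}\,(Cm)^{-d}\Big(\frac{\Delta_0}{Ap}\Big)^p\geqslant\exp(-CA^4\log A).$$
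Lemma \ref{lem:closing} now yields
$$B\leqslant CA^2\,\Phi(CA^4\log A).$$
Thus a bound on the area implies a bound on $B$, which proves (ii). In the Diophantine case we get $\log B\leqslant CA^4\log A$, which completes the proof of (iii). $\Box$

\section{Comparison with the local result}\label{sec:comp}

We return to the setting of \cite[section 5]{BCR}. The frequency interval is $(0,\pi)$. For a function on this interval, $N$ is the sum of the moduli of the Fourier coefficients of its even $2\pi$-periodic extension. For a profile $M=(x,y,z)$, one sets $N(M):=N(x)+N(y)+N(z)$.

By \cite[Theorem 8]{BCR}, if $z_0<-1/2$ and $N(x_0+iy_0)$ is small enough, this norm is halved by a control of area at most $2\pi+N(x_0+iy_0)$. After iteration, the accuracy $\epsilon$ costs an area $O(\log(1/\epsilon))$, uniformly on a neighborhood of the pole for the norm $N$. Since approximate controllability is global on a bounded interval, one could expect a bound $C(N(M_0),\epsilon)$ for all profiles. There is no such bound, even if one only wants to bring the spins into a hemisphere.

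\begin{Cor}
There exist $R,c>0$ with the following property. Let $q,q'$ be positive integers with $|q\sqrt2-q'|\leqslant1/q$ and $q$ large, and let
$$M_0(\omega):=F_2(q\omega,q'\omega),\qquad\omega\in[0,\pi].$$
Then $N(M_0)\leqslant R$. However, every control after which the third component of $M(T,\cdot)$ has a constant sign on $[0,\pi]$ has area at least $c(\log q/\log\log q)^{1/4}$. If it is a pulse sequence, it has at least $c\log q/\log\log q$ pulses.
\end{Cor}

There are infinitely many such pairs $(q,q')$, by Dirichlet's theorem.

\medskip
\noindent\textbf{Proof:}
Since $F_2(-x)=F_2(x)$, the even periodic extension of $M_0$ is given by the same formula as $M_0$. So $N(M_0)$ is at most the sum $R$ of the moduli of the Fourier coefficients of the components of $F_2$, which is finite.

On $[0,\pi]$ we have $|M_0(\omega)-M_*(q\omega)|\leqslant C/q$. Take a control as in the statement. After one more pulse of angle $\pi$ if necessary, $|M(T,\omega)-e_3|\leqslant\sqrt2$ on $[0,\pi]$. The rescaled input $q\,(u,v)(qt)$ has the same area and the same number of pulses. Its propagator at the frequency $q\omega$ equals the original one at $\omega$. For large $q$, it therefore steers $M_*$ within $3/2$ of $e_3$ on $[0,\pi q]$. The vector $(1,\sqrt2)$ is Diophantine, so Theorem \ref{thm:cost} (iii) applies with $B=\pi q$ and $\epsilon=3/2$. $\Box$

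\end{document}
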